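# Failure-Free Privacy for Location Traces: Tight Dummy Bounds in the Non-Interactive Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A location service fails when none of a user's reports lies within distance $r$ of her position. Bounded obfuscation, dummy reports and shuffling are known to give differential privacy without failures for a single request. Real users, however, report continually, and composing the one-shot protocol over $T$ rounds multiplies the dummies needed in each round by about $T$. This raises the question:

*How many dummies does it take to protect a whole trace without ever failing?*

We determine the answer up to an absolute constant factor for non-interactive shuffle protocols whose users send plaintext locations and do not know their future positions. The result covers planar traces that move at most $r$ per round and have a length budget $L\ge 80r$. It holds for every number of users and all $\epsilon\le1$, $0<\delta\le10^{-4}\epsilon^2$.

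In large populations and for fixed $\delta$, the optimal expected number of dummies is proportional to $\sqrt{L/r}\,h^{3/2}$, where $h$ is logarithmic in the ratio of top speed to average speed. When the population density, privacy level and $h$ are fixed, it grows only as $(L/r)^{2/5}$, until it reaches the cost of requesting the whole map. The protocol uses dummies that persist over boxes of space-time. The lower bound is a tracing attack on multiscale minima of the report counts.

**CCS Concepts:** Security and privacy → Privacy-preserving protocols.

**Keywords:** differential privacy, shuffle model, location traces, dummy messages, lower bounds

## 1 Introduction

Navigation, ride hailing and fitness applications ask for a user's position every few seconds. What needs protection is the resulting trace, which shows where she lives, where she goes and when she leaves. At the same time, each request must be accurate enough to be served.

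**Existing works.** Local mechanisms such as geo-indistinguishability [1] occasionally move a report far from the true position. Wang et al. [22] call this a *service failure* and prove that such mechanisms cannot avoid it. Their protocol PLODA removes failures. Each of $n$ users sends one report within distance $r$ of her position together with uniform dummies, and a shuffler anonymizes all messages. For one request, $O(\log(1/\delta)/(n\epsilon^2r^2))$ dummies per user give $(\epsilon,\delta)$-differential privacy (DP).

**The repeated-service issue.** For $T$ rounds, [22] appeals to composition. Each round then receives a budget of about $\epsilon/\sqrt T$, so the number of dummies *per round* grows linearly in $T$. Whether slowly varying traces admit something better is left open in [22, Section 8.1].

**The one-sided noise dilemma.** Private counters handle long streams with correlated noise of both signs [5, 11]. A failure-free protocol cannot subtract, because every real request must reach the server. Its noise must be nonnegative at all places and times, and each unit of it costs a message. We therefore ask:

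*How many dummies does it take to protect a whole trace without ever failing?*

We answer this for non-interactive protocols whose users act online (Definition 3.2). Consider traces in $[-1,1]^2$ that last $T$ rounds, move at most $v$ per round and have length at most $L$. Put

$$K=\frac1{r^2},\qquad \ell=\ln\frac1\delta,\qquad \beta=\frac K{n\epsilon},\qquad k=\frac Lr,\qquad h=\log_2\frac{2vT}L,$$

$$B_1=\beta h^{3/2}\sqrt{k\ell},\qquad B_2=\beta h^2k,\qquad \Psi=\min\{B_1,\ B_1^{4/5},\ B_2,\ B_2^{2/3},\ k^2\}.\tag{1}$$

**Main Theorem** (Theorems 3.3 and 4.5). *Let $0<v\le r\le\frac12$, $80r\le L\le vT$, $0<\epsilon\le1$ and $0<\delta\le10^{-4}\epsilon^2$. For every $n$, the optimal expected number of dummies per user and round, over failure-free $(\epsilon,\delta)$-private online non-interactive shuffle protocols, is*

$$\Theta\big(\min\{K,\ \beta\ell+\Psi\}\big).$$

*The upper bound tolerates $n/2$ corrupted users. The lower bound holds even if nobody is corrupted.*

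Here $K$ is the cost of requesting the whole map, $\beta\ell$ is the cost of hiding a user who never moves, and $\Psi$ is the cost of movement. Table 1 lists the main regimes.

**Table 1: Dummies per user and round for failure-free trace privacy.**

| Method and regime | Dummies |
|---|---|
| PLODA with composition [22] | $\tilde O\big(KT/(n\epsilon^2)\big)$ |
| Optimum in large populations (this value at most 1) | $\Theta\big(\beta\ell+\beta\min\{h^{3/2}\sqrt{k\ell},\,h^2k\}\big)$ |
| Optimum for fixed $n/K$, $\epsilon$, $\delta$, $h$ | $\Theta\big(\min\{K,\,k^{2/5}\}\big)$ |

The matching protocol, CONVOY, combines three components:

1. *Lazy anchors*, which change only after the user has moved far enough.
2. *Bundles* of reports, which serve a whole region around the anchor.
3. *Persistent dummies*, which occupy boxes of space-time at all scales.

**Extensions.** We also treat traces with no speed limit that change position at most $k$ times. There our bounds differ by at most a factor $O(\log\log(1/\delta))$, on a term that does not depend on $T$.

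Our main contributions are:

- *Lower bounds for continual service:* We bound the average number of dummies for every population size, allowing dummies that depend on the sender's past.
- *An optimal protocol:* Its cost depends on $T$ only through $vT$. Once $v\le r$, more frequent reporting does not raise the cost per round.
- *A geometric saving over composition:* Once users send more than one dummy each, the exponent of the trace length drops from $1/2$ to $2/5$, and this is optimal.
- *Nonnegative noise that composes well:* We give noise that users can generate independently and whose cost grows with the square root of the number of affected counts.

**Roadmap.** Section 2 fixes definitions. Section 3 formulates the problem and states the lower bound. Section 4 presents CONVOY, and Section 5 treats jumps. Sections 6–8 cover related work, limitations and conclusions. The longer proofs are in the appendices.

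## 2 Preliminaries

Throughout, $\mathbb X=[-1,1]^2$, $0<r\le\frac12$, $0<\epsilon\le1$ and $0<\delta\le10^{-4}\epsilon^2$. The symbols $c$, $C$, $O$ and $\Omega$ refer to absolute constants. We write

$$F(k,h)=\min\{h^2k,\ h^{3/2}\sqrt{k\ell}\}=h\sqrt{kh\cdot\min\{kh,\ell\}}.$$

This function is increasing, and it changes by a constant factor when its arguments do.

### 2.1 Privacy Definitions

**Definition 2.1 (Differential privacy).** *Let $D_\epsilon(P\|Q)=\sup_E\,(P(E)-e^\epsilon Q(E))$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $D_\epsilon(\mathcal M(X)\|\mathcal M(X'))\le\delta$ whenever $X$ and $X'$ differ in the data of one user.*

We use three standard facts. Post-processing does not increase $D_\epsilon$. We have $D_\epsilon(P\|Q)\le\mathbb P_{z\sim P}[\ln(P(z)/Q(z))>\epsilon]$. Finally, if $X$ and $X'$ differ in $g\le\ell/(2\epsilon)$ users, then group privacy gives

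$$\mathbb P[\mathcal M(X)\in E]\le e^{g\epsilon}\,\mathbb P[\mathcal M(X')\in E]+\tfrac1{100},\tag{2}$$

because its additive term is at most $e^{g\epsilon}\delta/\epsilon\le\sqrt\delta/\epsilon$.

### 2.2 The Shuffle Model

In each round, the shuffler [7] reveals only the multiset of the messages sent in that round. Messages carry no identifiers linking them across rounds.

Users generate noise jointly through the negative binomial law $\mathrm{NB}(s,\theta)$, which gives mass $\binom{z+s-1}{z}\theta^s(1-\theta)^z$ to $z\in\{0,1,\dots\}$. Its mean is at most $s/\theta$. When independent variables with the same $\theta$ are added, their shapes $s>0$ add.

## 3 Problem Formulation

### 3.1 Motivating Applications

A navigation client reports often and moves little between reports. A check-in client reports rarely and may reappear anywhere. We model these by two classes of traces $x=(x_1,\dots,x_T)\in\mathbb X^T$.

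**Definition 3.1 (Trace classes).** *A trace belongs to $\mathsf{Path}(T,v,L)$ if $\|x_{t+1}-x_t\|_2\le v$ for all $t$ and $\sum_t\|x_{t+1}-x_t\|_2\le L$. It belongs to $\mathsf{Jump}(T,k)$ if $x_{t+1}\ne x_t$ for at most $k$ values of $t$.*

### 3.2 Failure-Free Continual Service

**Definition 3.2 (Protocol).** *A protocol for a trace class gives each user $i$ her own randomizer, with independent private coins. In round $t$ it outputs a finite multiset $Y_{i,t}\subset\mathbb R^2$ that depends only on her coins and on $x_{i,1},\dots,x_{i,t}$.*

- *It is **failure-free** if, almost surely, every $Y_{i,t}$ contains a point at distance less than $r$ from $x_{i,t}$.*
- *It is **$(\epsilon,\delta)$-private** if the sequence of multisets $(\bigcup_iY_{i,t})_{t\le T}$ is $(\epsilon,\delta)$-DP under replacing one entire trace by another in the class.*
- *Its **dummy rate** is $m=\frac1n\sum_im_i$, where $m_i=\sup_{x_i}\frac1T\,\mathbb E\sum_t(|Y_{i,t}|-1)$.*

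The failure criterion is that of [22, Definition 3.1], imposed in every round. Dummies may be correlated over time and may depend on the sender's past positions.

### 3.3 Dummy Lower Bounds

**Theorem 3.3 (Lower bound for paths).** *Let $0<v\le r$ and $80r\le L\le vT$, and let $\Psi$ be as in (1). Every failure-free $(\epsilon,\delta)$-private protocol for $\mathsf{Path}(T,v,L)$ has dummy rate*

$$m\ge c\min\{K,\ \beta\ell+\Psi\}.$$

The proof, in Appendix A, rests on a property of nonnegative sequences. As a time window shrinks, the minimum of the report count over the window rises, from at least zero to at most the mean count $M$ on average. At a typical one of $h$ scales, nearby windows therefore have minima that differ by only $O(M/h)$. A group of arriving users raises the later minimum at all scales at once.

The argument has four steps:

1. A small group makes excursions to random places at random times.
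2. The attacker adds simulated copies of the group's dummies, so that the real ones barely affect the minima.
3. A score summed over all scales detects the excursions.
4. Group privacy turns detection into a lower bound on $M$.

## 4 Framework and Protocol Design

### 4.1 A General Framework

CONVOY has an integer parameter $1\le u\le1/r$. Put $\rho=ur$. Cover $\mathbb X$ by a grid of at most $25/\rho^2$ square *cells* of side $\rho/2$. For each cell, cut the concentric square of side $\rho$ into $u^2$ squares of side $r$. Their centers form the cell's *bundle*. Group the rounds into *frames* of $w=\lceil\rho/(8v)\rceil$ rounds.

**Step (i): Lazy anchoring.** A user's anchor is initially her first position. In the first round of each frame, she resets it to her current position if it is more than $\rho/8$ away.

**Step (ii): Bundle reporting.** In every round she sends the bundle of the cell containing her anchor.

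**Step (iii): Persistent dummies.** There is a public family of *boxes*, each a set of (cell, frame) pairs. Independently of her trace, she draws one nonnegative integer per box. For every pair in the box, she sends that many extra bundles of the cell in each round of the frame.

**Step (iv): Anonymization and service.** Each round is shuffled, and responses are routed back as in [22].

### 4.2 Threat Model

The adversary sees all shuffled rounds and knows every trace except the victim's. It controls a fixed set of at most $n/2$ users, who may send anything. Honest reports do not depend on responses, so the adversary's view is a post-processing of the honest users' shuffled reports. It suffices to prove that these are DP.

### 4.3 A Protocol Design

Let $k_0,h_0\ge1$ be integers such that there are at most $k_02^{h_0}$ frames, and pad the horizon to exactly that many. A user's *itinerary* is the set of (cell, frame) pairs occupied by her anchor. A *stay* is a maximal run of frames spent in one cell. The itinerary is *local* if one can pick a point in the occupied cell of each frame so that these points form a polygonal path of length at most $k_0$ cell widths.

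**Boxes.** For $0\le j\le h_0$, a box of level $j$ is one cell times a dyadic interval of $2^j$ frames. For $1\le j\le J$, a box of level $h_0+j$ is a dyadic square of $2^j\times2^j$ cells times a dyadic interval of $2^{h_0+j}$ frames, cut to the grid and the horizon. Level $h_0+J$ is the *top*. The *local version* uses $J=\lceil\log_2k_0\rceil$, and the *jump version* uses $J=0$.

**Noise.** Say that a law $p$ on $\{0,1,\dots\}$ *hides $N$ increments at level $(\epsilon,\delta)$* if any $N$ or fewer independent samples $Z_i\sim p$ satisfy

$$\mathbb P\Big[\sum_i\ln\frac{p(Z_i)}{p(Z_i+1)}>\epsilon\Big]\le\delta.$$

Hiding *decrements* is defined with $p(Z_i-1)$ in the denominator, where $p(-1)=0$. Decrements are harder, since the noise may be zero. The next two lemmas, proved in Appendix B, need only $N\ge1$, $\epsilon\le1$ and $\ell=\ln(1/\delta)\ge2$.

**Lemma 4.1 (Increments).** *The law $\mathrm{NB}(3,\theta)$ with $\theta=\epsilon/\big(9\sqrt{N\min\{N,\ell\}}\big)$ hides $N$ increments at level $(\epsilon,\delta)$.*

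**Lemma 4.2 (Decrements).** *There is an explicit finite convolution of negative binomial laws that hides $N$ decrements at level $(\epsilon,\delta)$ and has mean*

$$O\Big(\frac{\sqrt{N\min\{N,\ell\}}+\ell\log(2\min\{N,\ell\})}{\epsilon}\Big).$$

Table 2 assigns a law to each box. Every user samples this law independently, with all shapes multiplied by $2/n$.

**Table 2: Noise laws of CONVOY.**

| Boxes | The law hides | Level |
|---|---|---|
| All levels below $h_0$ | $4k_0h_0$ increments | $(\epsilon/6,\ \delta/9)$ |
| Level $h_0+j$, for $0\le j<J$ | $128k_02^{-j}$ increments | $(2^{-j/4}\epsilon/40,\ 2^{-j}\delta/18)$ |
| Top level | $32$ (local) or $2k_0$ (jump) decrements | $(\epsilon/6,\ \delta/9)$ |

### 4.4 Privacy Analyses

Call the sum of the means of these laws, one per level, the *load*.

**Theorem 4.3 (Privacy and load).** *Suppose that at least $n/2$ users are honest and that all admissible itineraries have at most $k_0$ stays.*

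*(a) The jump version is $(\epsilon,\delta)$-DP and has load $O\big((F(k_0,h_0)+\ell\log(2\min\{k_0,\ell\}))/\epsilon\big)$.*

*(b) If all admissible itineraries are also local, the local version is $(\epsilon,\delta)$-DP and has load $O\big((F(k_0,h_0)+\ell)/\epsilon\big)$.*

Adding a user amounts to incrementing the noise of a few boxes. Removing her amounts to decrementing the top boxes that she meets and incrementing boxes that fill the rest of them. Thus only the top level ever has to absorb a decrement. Appendix C gives the proof.

### 4.5 Utility Analyses

**Theorem 4.4 (No service failure).** *CONVOY is failure-free on every trace that moves at most $v$ per round.*

*Proof.* At the start of a frame the user is within $\rho/8$ of her anchor. During the frame she moves at most $(w-1)v<\rho/8$. She therefore remains in the square of side $\rho$ around the anchor's cell, and some point of its bundle is within $r/\sqrt2$ of her. ∎

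**Theorem 4.5 (Upper bound for paths).** *Under the assumptions of Theorem 3.3, there is a failure-free protocol for $\mathsf{Path}(T,v,L)$ that is $(\epsilon,\delta)$-private against $n/2$ corrupted users and has dummy rate*

$$m\le C\min\{K,\ \beta\ell+\Psi\}.$$

*Proof.* Each (cell, frame) pair lies in one box per level. In every round, the expected number of dummies per user is therefore at most

$$u^2-1+\frac{25}{\rho^2}\cdot u^2\cdot\frac2n\cdot\text{load}=u^2-1+\frac{50K}{n}\cdot\text{load}.\tag{3}$$

Let $u\le\min\{k,1/r\}$, $k_0=\lceil9k/u\rceil$ and $h_0=\lceil h\rceil$. Each reset follows a displacement of more than $\rho/8$, so there are at most $8k/u+1\le k_0$ stays. The anchors are points of the trace, in order, so their path has length at most $2k/u$ cell widths and the itinerary is local. The number of frames is at most $8vT/\rho+1\le k_02^{h_0}$. Theorem 4.3(b) and (3) give

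$$m\le u^2-1+O\big(\min\{B_1u^{-1/2},\ B_2u^{-1}\}+\beta\ell\big).\tag{4}$$

Sending a fixed net of $O(K)$ points is perfectly private and failure-free. We may thus assume $\Psi<K/100$, and it remains to achieve $O(\Psi+\beta\ell)$.

- If $\Psi$ equals $B_1$ or $B_2$, take $u=1$ in (4).
- If $\Psi=k^2$, take $u=\lceil8k\rceil\le1/r$. The anchor is never reset, so we may treat the horizon as one frame and use $k_0=h_0=1$. By (3), $m=O(k^2+\beta\ell)$.
- Otherwise $\Psi$ equals $B_1^{4/5}$ or $B_2^{2/3}$ and exceeds $1$. Take $u=\lfloor\sqrt\Psi\rfloor$ in (4). ∎

**Remark 4.1 (The exponent 2/5).** A larger bundle costs its sender $u^2$ messages, but it divides the number of her anchor changes by $u$. Balancing $u^2$ against $\sqrt{k/u}$ gives $k^{2/5}$. Theorem 3.3 shows that no protocol in the model improves on this trade.

## 5 Traces with Sparse Jumps

Without a speed limit, the next position can be anywhere, and large bundles no longer help.

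**Theorem 5.1 (Jump traces).** *Let $1\le k\le T$ and $h=\log_2(2T/k)$. The optimal dummy rate $m^*$ of failure-free $(\epsilon,\delta)$-private protocols for $\mathsf{Jump}(T,k)$ satisfies*

$$c\min\{K,\ \beta(F(k,h)+\ell)\}\le m^*\le C\min\{K,\ \beta(F(k,h)+\ell\log(2\min\{k,\ell\}))\}.$$

*The upper bound tolerates $n/2$ corrupted users.*

*Proof.* Run the jump version with $u=w=1$, $k_0=k+1$ and $h_0=\lceil h\rceil$, taking the current position as the anchor. Then apply Theorem 4.3(a) and (3), or send a fixed net if that is cheaper. The lower bound is proved in Appendix A.4. ∎

The two sides match if $k=O(1)$, if $\ell=O(h)$, or if $k\ge\ell\log^2\ell$. In particular, for $T\ge\ell\log^2\ell$, unrestricted traces cost $\Theta(\min\{K,\beta\sqrt{T\ell}\})$. For $\delta=T^{-\Theta(1)}$, a single jump at an unknown time costs $\Theta(\min\{K,\beta\log^2T\})$.

**Remark 5.1 (The price of never failing).** Suppose that a fraction $\gamma$ of each user's rounds may fail. She can then update her anchor only once every $\lceil\gamma T/k\rceil$ rounds, which replaces $h$ by $O(\log(2/\gamma))$ in the upper bound. The growth with $T$ at fixed $k$ is thus caused by the zero-failure requirement.

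## 6 Related Work

### 6.1 Location Privacy and Dummies

Cloaking regions [14] and dummy locations [18] are classical, and our bundles are a form of cloaking. Reusing an earlier report while it remains accurate appears in the predictive mechanism of [6]. Vuvuzela [21] adds cover traffic in each round and accounts for repeated use by composition. Ghazi et al. [13] use distributed negative binomial noise for counting, and Wally [2] uses it for fake queries.

Our treatment of decrements builds on the correlated-noise idea of [13], in which a shared noise term protects one-sided ones. Lemma 4.2 is a one-sided, infinitely divisible counterpart of the bounded noise of Dagan and Kur [10].

### 6.2 Privacy under Continual Observation

Dyadic noise over time is due to [5, 11], and spatial hierarchies are used in [9]. Data that change at most $k$ times are studied in [12], and error proportional to $\sqrt k$ is obtained in [17, 19]. These works allow errors of both signs.

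For a single counter and fixed privacy parameters, the optimal root mean squared error is $\Theta(\log T)$ [15]. Cohen et al. [8] prove lower bounds for sparse online streams. Bairaktari and Larsen [3] prove that the maximum error is $\Omega(\log^{3/2}T)$, and theirs is the closest lower bound to ours. We bound the *average* of a nonnegative overhead, with any number of users and any number of moves.

Our attack follows the fingerprinting paradigm [4]. Using a group of identical users to obtain the dependence on $\delta$ is due to Steinke and Ullman [20].

## 7 Discussions

### 7.1 Scope of the Lower Bounds

The bounds apply to Definition 3.2. They do not cover users who know their future, share secret coins, or adapt their dummies to feedback from the server. They also do not cover coded queries, as in private information retrieval over a shuffler [16]. It is open how much feedback can save.

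### 7.2 Deployment

CONVOY needs $T$, $v$ and $L$ in advance, and its honest users must participate throughout. Its cost is bounded in expectation. A few users send large bursts, so it does not obey the per-user message cap that [22] uses against poisoning. We have not optimized the constants or evaluated the protocol empirically.

## 8 Conclusion

For speed-limited traces in the stated parameter range, we determined the number of dummies that online non-interactive shuffle protocols need in order to be private and never fail. Persistent dummies avoid the linear cost of repeating a one-shot protocol, and bundles use the geometry of movement to go below the square-root law. A test on multiscale minima shows that only constant factors remain to be gained in this model.

## A Proofs of the Lower Bounds

The *sites* are the points of $\mathbb X$ on the grid of spacing $2r$ through $(-1,-1)$. There are between $K$ and $3K$ of them. A report is *near* a site if its distance from the site is less than $r$, so it is near at most one. A user standing at a site must send a report near it. Hence she sends at most $|Y_{i,t}|-1$ reports near other sites.

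### A.1 Stationary Users

**Lemma A.1.** *If the trace class contains all constant traces, every failure-free $(\epsilon,\delta)$-private protocol has $m\ge\min\{K/4,\ \beta\ell/16\}$.*

*Proof.* Keep all users at one site. There are at least $K/2$ other sites, so for some other site and some round the expected number of nearby reports is at most $M=2nm/K$. Let $g=\lfloor2M\rfloor+1$. By Markov's inequality, this count is below $g$ with probability at least $1/2$.

If instead $g$ users stand at that site throughout, the probability is zero. By (2), either $g>n$ or $g>\ell/(2\epsilon)\ge4$. Hence $2M\ge n$ or $2M\ge\ell/(4\epsilon)$. ∎

### A.2 A Score Built from Minima

In this subsection and the next, $k$, $h$ and $w$ are arbitrary positive integers, and $P=2^h$.

Let $y$ be a real sequence on $4P$ consecutive *slots* of $w$ rounds each, numbered from $0$, and let $\bar y$ be its average. Let $a_s(i)$ be the minimum of $y$ over the slots in $[i2^s,(i+1)2^s)$. For $\sigma>0$, let $\psi$ clip its argument to $[-2\sigma,2\sigma]$, and put

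$$\Delta_s(i)=a_s(i+1)-a_s(i-1).$$

For a slot $\tau\in[2P,3P)$, let $i_s=\lfloor\tau/2^s\rfloor$ and define

$$\Phi(y,\tau)=\sum_{s=0}^{h-1}\big[\psi(\Delta_s(i_s))-\psi(\Delta_s(i_s-2))\big].$$

All the windows involved lie within the $4P$ slots. The score ignores slot $\tau$ and sees later slots only through the minima $a_s(i_s+1)$, in which it is nondecreasing. The subtracted terms center the score using only the past.

**Lemma A.2.** *Fix $y$. Let $\tau$ be uniform on the slots in $[2P,3P)$, and let $\eta$ be an independent uniform sign.*

*(a) $\eta\Phi(y,\tau)$ is a sum of $h+1$ martingale differences, each at most $24\sigma$ in absolute value.*

*(b) If $y\ge0$, the expected number of $s<h$ with $|\Delta_s(i_s)|\le\sigma$ is at least $h/2-8\bar y/\sigma$.*

*Proof.* (a) Let $X_s$ be the $s$-th summand of $\Phi$. For $s\le j\le h$, conditioning on $i_j$ makes $i_s$ uniform on $2^{j-s}$ consecutive values. The sum of $X_s$ over these values telescopes to at most four terms, so

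$$|\mathbb E[X_s\mid i_j]|\le8\sigma2^{s-j}.$$

Since $i_h$ is constant, $|\mathbb E\Phi|\le8\sigma$. Reveal $\eta$ and then $i_{h-1},\dots,i_0$. The first difference is $\eta\,\mathbb E\Phi$. Revealing $i_j$ affects only the terms with $s\le j$, and it changes the conditional expectation by at most $\sum_{s\le j}12\sigma2^{s-j}\le24\sigma$.

(b) Let $\mu_s$ be the average of $a_s(i)$ over all $4P/2^s$ windows. Then $0\le\mu_s\le\bar y$. If $i\equiv1$ or $2\pmod 4$, the windows $i-1$ and $i+1$ lie in one window of level $s+2$. Writing $a^*$ for the minimum over that window,

$$|\Delta_s(i)|\le(a_s(i-1)-a^*)+(a_s(i+1)-a^*).$$

As $i$ ranges over these residues, each window of level $s$ appears once on the right. Each value of $i_s$ has probability at most $2^s/P$. Therefore

$$\sum_{s<h}\mathbb E\big[|\Delta_s(i_s)|\,\mathbb 1\{i_s\equiv1,2\}\big]\le\sum_{s<h}4(\mu_s-\mu_{s+2})\le8\bar y.$$

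For every $s<h$ we have $\mathbb P[i_s\equiv1,2]=1/2$. This includes $s=h-1$, where $i_s\in\{4,5\}$. Markov's inequality finishes the proof. ∎

### A.3 The Tracing Attack

Suppose that $5Pwk\le T\le10Pwk$. Cut the first $5Pwk$ rounds into $k$ *epochs* of $5P$ slots. Call the first $4P$ slots of each epoch *watched*, so that at least $0.4T$ rounds are watched.

An *arena* consists of a home site and $U$ target sites. A *plan* specifies, for each epoch $j$, a sign $\eta_j$, a target $c_j$ and a slot $\tau_j\in[2P,3P)$. A trace class *supports* the arena if it contains a trace for every plan, with the following properties:

- Its part in epoch $j$ depends only on $j$ and $(\eta_j,c_j,\tau_j)$.
- If $\eta_j=-1$, it is at home throughout the epoch.
- If $\eta_j=+1$, it is at home before slot $\tau_j$ and at $c_j$ in all watched slots after $\tau_j$.

**Proposition A.3.** *Suppose that the trace class contains all constant traces and supports $A$ disjoint arenas. Then every failure-free $(\epsilon,\delta)$-private protocol has*

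$$m\ge c\min\Big\{U,\ \frac{AU}{n\epsilon}F(k,h)\Big\}.$$

*Proof.* Assume $m\le2\cdot10^{-5}U$, since otherwise we are done. By Lemma A.1, $m>0$. Put

$$M=\frac{3nm}{AU},\qquad\sigma=1+\frac{200M}h,\qquad g=\Big\lfloor\min\Big\{\sigma,\frac\ell{2\epsilon}\Big\}\Big\rfloor.$$

Since $\sigma<n+1$, we have $1\le g\le n$. Let $G$ consist of the $g$ users with the smallest $m_i$, so that $\sum_{i\in G}m_i\le gm$.

**Step (i): Two datasets.** The users outside $G$ stay at the home of the first arena. In expectation they send at most $nmT$ reports near targets. Choose the arena whose targets receive the fewest in expectation.

An *array* assigns a number to each target of this arena and each watched round, and a bar denotes its average. Let $Z$ be the array counting the nearby reports of users outside $G$. Then

$$\mathbb E\bar Z\le\frac{nmT}{AU\cdot0.4T}\le M.$$

Draw a uniformly random plan for this arena. In the *null* dataset, $G$ stays at its home. In the *moving* dataset, every member of $G$ follows the plan.

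Define an array $Q$ for the moving dataset. Its part in epoch $j$ counts the reports that $G$ would send if $\eta_j$ were $-1$, with the same coins and the same earlier epochs. This part depends only on $G$'s coins and on the plan for earlier epochs. It is actually sent with probability $1/2$, independently of its value, and is then charged to $G$'s dummies. Hence

$$\mathbb E\bar Q\le\frac{2gmT}{U\cdot0.4T}\le10^{-4}g.$$

**Step (ii): Simulated dummies.** Although $Q$ is small on average, it could be concentrated where $Z$ attains its minima. To deal with this, let $Q^{(1)},Q^{(2)},\dots$ be independent copies of $Q$, generated with fresh coins and fresh plans, and put $Z^{(q)}=Z+Q^{(1)}+\dots+Q^{(q)}$.

For a nonnegative array $y$, let $\Lambda(y)$ be the average of $a_s(i_s+1)$ over epochs, targets, slots $\tau\in[2P,3P)$ and levels $s<h$. For each $s$, these windows cover a quarter of the watched rounds, so $0\le\Lambda(y)\le4\bar y$. Let $q^*=\lceil10^4M/g\rceil$. By telescoping, some fixed $0\le q<q^*$ satisfies

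$$\mathbb E\Lambda(Z^{(q+1)})-\mathbb E\Lambda(Z^{(q)})\le\frac{4(M+10^{-4}gq^*)}{q^*}\le\frac g{1000}.\tag{5}$$

Put $W=Z^{(q)}$. Then $W+Q$ has the law of $Z^{(q+1)}$. Its expected average is at most $2M+10^{-4}g$, and so

$$\frac8\sigma\,\mathbb E\big[\overline{W+Q}\big]\le\frac h{10}.\tag{6}$$

**Step (iii): The test.** The attacker knows the plan. It forms the array of observed counts and adds $q$ simulated copies of $Q$. Let $y_j$ be the resulting sequence at target $c_j$ in epoch $j$. The attacker accepts if

$$\sum_{j=1}^k\eta_j\Phi(y_j,\tau_j)\ge\frac{khg}{40}.$$

Under the null dataset, the array is independent of the plan. Condition on the array and reveal the plan epoch by epoch, with $c_j$ first. By Lemma A.2(a) and Azuma's inequality, the acceptance probability is at most

$$p:=\exp\Big(-\frac{(khg/40)^2}{4kh(24\sigma)^2}\Big).$$

Now consider the moving dataset. Let $y'_j$ be the sequence of $W+Q$ at $c_j$ in epoch $j$. Let $\Delta_{j,s}$ be its gap $\Delta_s(i_s)$ at $\tau_j$. Let $\lambda_{j,s}\ge0$ be the amount by which its minimum $a_s(i_s+1)$ exceeds the same minimum for $W$.

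If $\eta_j=-1$, then $y_j=y_j'$. If $\eta_j=+1$, then $y_j=y_j'$ before slot $\tau_j$, because the users act online. After that slot, $y_j$ is at least $W+g$, because the protocol never fails. Since $\psi$ is nondecreasing and 1-Lipschitz and $g\le\sigma$,

$$\psi(\Delta+g-\lambda)-\psi(\Delta)\ge g\,\mathbb 1\{|\Delta|\le\sigma\}-\lambda\qquad(\lambda\ge0).$$

Let $N$ count the pairs $(j,s)$ with $\eta_j=+1$ and $|\Delta_{j,s}|\le\sigma$. We obtain

$$\sum_j\eta_j\Phi(y_j,\tau_j)\ \ge\ \sum_j\eta_j\Phi(y'_j,\tau_j)+gN-\sum_{j,s}\lambda_{j,s}.\tag{7}$$

Given $W$ and $G$'s coins, the part of $W+Q$ in epoch $j$ is determined by the plan for earlier epochs. In particular, it is independent of $(\eta_j,c_j,\tau_j)$. This lets us bound each term of (7).

- By Lemma A.2(a) and Azuma's inequality, the first sum on the right is below $-khg/40$ with probability at most $p$.
- By Lemma A.2(b) and (6), $\mathbb EN\ge kh/5$. Since $N\le kh$, we have $\mathbb P[N\ge kh/10]\ge1/9$.
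- By (5), $\mathbb E\sum\lambda_{j,s}\le khg/1000$. This sum therefore exceeds $khg/20$ with probability at most $1/50$.

The attacker thus accepts with probability at least $1/9-1/50-p$.

**Step (iv): Group privacy.** For each fixed plan, the two datasets differ in at most $g$ users and the test is a post-processing. Applying (2) and averaging over plans gives $1/9-1/50-p\le e^{g\epsilon}p+1/100$. Hence $p\ge0.04e^{-g\epsilon}$, that is,

$$\frac{khg^2}{\sigma^2}\le C_1(1+g\epsilon)\tag{8}$$

for an absolute constant $C_1$.

If $kh<16C_1$, then $F(k,h)=O(1)$, and the proposition follows from Lemma A.1 because $AU\le3K$. Otherwise there are two cases.

- If $\sigma\ge\ell/(2\epsilon)$, then $g=\Theta(\ell/\epsilon)$, and (8) gives $\sigma=\Omega(\sqrt{kh\ell}/\epsilon)$.
- If $\sigma<\ell/(2\epsilon)$, then $\sigma/2\le g\le\sigma$, and (8) gives $\sigma\epsilon\ge kh/(8C_1)$.

In both cases $\sigma\ge2$. Hence $M\ge h\sigma/400=\Omega(F(k,h)/\epsilon)$, and the claim follows from $m=AUM/(3n)$. ∎

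### A.4 Proofs of the Lower Bounds in Theorems 3.3 and 5.1

From here on, $k$ and $h$ have the meanings given in the two theorems. By Lemma A.1, it suffices to prove $m=\Omega(\min\{K,\Psi\})$ for paths and $m=\Omega(\min\{K,\beta F(k,h)\})$ for jumps.

**Paths.** Let $u$ be an integer with $2\le u\le\min\{1/r,\,k/40\}$. Take disjoint $u\times u$ squares of sites as arenas. Then $U=u^2-1$ and $AU=\Omega(K)$, and each arena has diameter at most $3ur$. Put

$$w=\Big\lceil\frac{3ur}v\Big\rceil\le\frac{4ur}v,\qquad k'=\Big\lfloor\frac k{40u}\Big\rfloor,\qquad h'=\Big\lfloor\log_2\frac T{5wk'}\Big\rfloor.$$

Since $T/(5wk')\ge2vT/L$, we have $h'\ge\lfloor h\rfloor\ge1$. By the choice of $h'$, we also have $5\cdot2^{h'}wk'\le T\le10\cdot2^{h'}wk'$.

A user can travel to any target during one slot and return during the unwatched slots. Her total distance is at most $6urk'\le L$. The class therefore supports these arenas, and Proposition A.3 with $(k',h')$ gives

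$$m=\Omega\big(\min\{u^2,\ B_1u^{-1/2},\ B_2u^{-1}\}\big).$$

Take $u=\max\{2,\lfloor\sqrt{\min\{K,\Psi\}}/40\rfloor\}$. This is allowed because $r\le1/2$, $k\ge80$ and $\Psi\le k^2$. We have $u^2=\Omega(\min\{K,\Psi\})$.

If $\Psi\le1$, then $u=2$ and $B_1,B_2\ge\Psi$. If $\Psi>1$, then $u\le2\sqrt\Psi$, $B_1\ge\Psi^{5/4}$ and $B_2\ge\Psi^{3/2}$. In both cases the last two terms of the minimum are $\Omega(\Psi)$. ∎

**Jumps.** If $T<10$, Lemma A.1 suffices. Otherwise use one arena containing all sites, with

$$w=1,\qquad k'=\min\{\lceil k/2\rceil,\lfloor T/10\rfloor\},\qquad h'=\lfloor\log_2(T/(5k'))\rfloor\ge1.$$

If the return in the last epoch is omitted, a plan needs at most $2k'-1\le k$ jumps. Since $k'=\Omega(k)$ and $h'=\Omega(h)$, Proposition A.3 gives the claim. ∎

## B Proofs of the Noise Lemmas

### B.1 Proof of Lemma 4.1

For $Z\sim\mathrm{NB}(3,\theta)$, the privacy loss of one increment is

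$$\xi=\ln\frac{p(Z)}{p(Z+1)}=\ln\frac1{1-\theta}-\ln\frac{Z+3}{Z+1}\in[-\ln3,\ 2\theta].$$

If $N\le\ell$, the total loss is always at most $2\theta N\le\epsilon$. So let $N>\ell$.

Direct summation gives $\mathbb E[1/((Z+1)(Z+2))]=\theta^2/2$, so $\mathbb E(Z+1)^{-2}\le\theta^2$. The two logarithms in $\xi$ are nonnegative and are at most $2\theta$ and $2/(Z+1)$ respectively. Hence $\mathbb E\xi^2\le8\theta^2$.

We use the inequality $e^x\le1+x+x^2$, valid for $x\le\ln3$. Since $\mathbb Ee^{-\xi}=1-\theta^3$, it gives $\mathbb E\xi\le9\theta^2$. Let $t=2\ell/\epsilon\ge1$. Then $2t\theta\le4/9$, so the same inequality gives $\mathbb Ee^{t\xi}\le\exp(17t^2\theta^2)$. The total loss therefore exceeds $\epsilon$ with probability at most

$$\exp(-t\epsilon+17Nt^2\theta^2)=\exp(-2\ell+68\ell/81)\le\delta.\qquad∎$$

### B.2 Proof of Lemma 4.2

For $Z\sim p$ with full support, put $X=1-p(Z-1)/p(Z)$. Then $\mathbb EX=0$, and the privacy loss of one decrement is $-\ln(1-X)$.

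**One component.** Let $p=\mathrm{NB}(s,\theta)$, with $s\ge2$ an integer and $\theta\le1/2$. Then

$$X=\frac1{1-\theta}\Big(\frac{s-1}{Z+s-1}-\theta\Big),\qquad\mathbb E\prod_{i=1}^a\frac{s-i}{Z+s-i}=\theta^a\quad(a<s).$$

The second identity holds because multiplying the mass function by $(s-1)/(z+s-1)$ gives $\theta$ times that of $\mathrm{NB}(s-1,\theta)$. For $i\le s/2$ we have $\frac{s-1}{Z+s-1}\le2\frac{s-i}{Z+s-i}$. Consequently,

$$\|X\|_a\le6\theta\qquad\text{for integers }1\le a\le s/2.\tag{9}$$

**Several components.** Suppose that $Z$ is a sum of independent components, one of which is $Z'\sim p'$ with full support. The convolution formula gives

$$\frac{p(Z-1)}{p(Z)}=\mathbb E\Big[\frac{p'(Z'-1)}{p'(Z')}\,\Big|\,Z\Big].$$

By Jensen's inequality, the sum inherits the bound (9) from *every* component. Different components can thus control different moments.

**Construction.** Let $\kappa>0$ be a small absolute constant, and let $q$ be a power of two with $\ell\le q\le2\ell$. Include one component $\mathrm{NB}(2j,\kappa\epsilon j/q)$ for each $j\in\{1,2,4,\dots\}$ with $q/N\le j\le2q$. If $N>q$, also include $\mathrm{NB}(8,\kappa\epsilon/\sqrt{Nq})$.

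There are at most $2+\log_2\min\{N,q\}$ components of the first kind, each of mean at most $2q/(\kappa\epsilon)$. The extra component has mean at most $8\sqrt{Nq}/(\kappa\epsilon)$. The total mean is therefore as claimed.

**Moments.** Put $t=q/(\sqrt\kappa\,\epsilon)$. Applying (9) to the smallest $j\ge\max\{a,q/N\}$ gives

$$\|tX\|_a\le12\sqrt\kappa\,\max\{a,q/N\}\qquad(1\le a\le2q).$$

If $N>q$, the extra component also gives $\|tX\|_4^2\le36\kappa q/N$. Let $\Gamma=1+\sum_{a=2}^q\mathbb E|tX|^a/a!$. We claim that $\Gamma^N\le e^{2q}$ when $\kappa$ is small.

- If $N\le q$, then $\Gamma\le e^{12\sqrt\kappa q/N}+\sum_{a\ge2}(12e\sqrt\kappa)^a\le2e^{q/N}$.
- If $N>q$, then Cauchy–Schwarz applied to $|tX|^2\cdot|tX|^{a-2}$ gives $\mathbb E|tX|^a\le36\kappa(q/N)(24\sqrt\kappa\,a)^{a-2}$. Hence $\Gamma\le1+q/N$.

Take at most $N$ independent copies $X_i$ and arbitrary signs. In the expansion of $(\sum\pm tX_i)^q$, every term containing a first power has mean zero. Therefore $\mathbb E(\sum\pm tX_i)^q\le q!\,\Gamma^N$, and since $q$ is even,

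$$\Big\|\sum_i\pm X_i\Big\|_q\le\frac{e^2q}t=e^2\sqrt\kappa\,\epsilon.$$

Averaging over random signs and applying Jensen's inequality gives the same bound for $\|(\sum X_i^2)^{1/2}\|_q$.

By Markov's inequality, each of $|\sum X_i|$ and $(\sum X_i^2)^{1/2}$ exceeds $\epsilon/2$ with probability at most $(2e^2\sqrt\kappa)^q\le\delta/2$. When neither does, every $|X_i|\le1/2$, and

$$\sum_i-\ln(1-X_i)\le\sum_iX_i+\sum_iX_i^2\le\epsilon.\qquad∎$$

## C Proof of Theorem 4.3

**Step (i): Reduction to box noise.** At least $n/2$ users are honest. Their total draw for each box is therefore a sample from its law in Table 2 plus independent extra noise. The extra noise and the other users' itineraries can be added by post-processing. The shuffled reports are a function of the bundle counts.

It thus suffices to compare the laws $\mu_f$ of

$$f+\sum_{b}Z_b\mathbb 1_b$$

for $f=\mathbb 1_S$ and $f=\mathbb 1_{S'}$. Here $S$ and $S'$ are itineraries, $b$ ranges over boxes, and the $Z_b$ are independent with the laws in Table 2.

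**Step (ii): Counting boxes.** Call a box *active* if it meets both $S$ and its complement, or if it has level at least $h_0$ and meets $S$.

Each level up to $h_0$ has at most $2k_0$ active boxes. Below level $h_0$, an active box contains the beginning or the end of a stay in its cell. At level $h_0$, the $k_0-1$ boundaries between time intervals cut the stays into at most $2k_0$ pieces.

Now suppose that $S$ is local. Measure space in cell widths and time in units of $2^{h_0}$ frames. The itinerary then follows a path in $\mathbb R^3$ of length at most $2k_0$, and the boxes of level $h_0+j$ correspond to half-open grid cubes of side $2^j$. An arc of length at most $2^j$ meets at most eight such cubes. For $j\le J$, level $h_0+j$ therefore has at most

$$8\lceil2k_02^{-j}\rceil\le32k_02^{-j}$$

active boxes. In particular, at most $32$ top boxes are active.

**Step (iii): Two decompositions.** Let $\hat S$ be the union of the top boxes that meet $S$. Partition each of $S$ and $\hat S\setminus S$ into maximal boxes below the top level. The parent of every box used is active. A parent has two children up to level $h_0$, and at most eight above it.

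Each partition therefore uses at most $4k_0h_0$ boxes below level $h_0$, and at most $128k_02^{-j}$ boxes of level $h_0+j$ for $0\le j<J$.

Adding $\mathbb 1_S$ to the counts is the same as incrementing $Z_b$ on the first partition. Moreover,

$$-\mathbb 1_S=-\mathbb 1_{\hat S}+\mathbb 1_{\hat S\setminus S}.$$

So subtracting $\mathbb 1_S$ is the same as decrementing the active top boxes and incrementing $Z_b$ on the second partition.

**Step (iv): Privacy.** For either shift of the vector $(Z_b)$, the privacy loss is the sum of the losses over the rows of Table 2, and the numbers of shifted boxes are within the limits stated there. The levels in the table sum to at most $(\epsilon/2,\delta/3)$. A union bound and post-processing give

$$D_{\epsilon/2}(\mu_{\mathbb 1_S}\|\mu_0)\le\frac\delta3,\qquad D_{\epsilon/2}(\mu_0\|\mu_{\mathbb 1_{S'}})=D_{\epsilon/2}(\mu_{-\mathbb 1_{S'}}\|\mu_0)\le\frac\delta3.$$

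Chaining these inequalities yields $D_\epsilon(\mu_{\mathbb 1_S}\|\mu_{\mathbb 1_{S'}})\le(1+e^{1/2})\delta/3\le\delta$.

**Step (v): Load.** By Lemma 4.1, the $h_0$ lowest levels contribute

$$O\Big(h_0\sqrt{k_0h_0\min\{k_0h_0,\ell\}}\,/\epsilon\Big)=O(F(k_0,h_0)/\epsilon).$$

For $0\le j<J$, level $h_0+j$ contributes $O\big(2^{-j/4}\sqrt{1+j}\,\sqrt{k_0\min\{k_0,\ell\}}/\epsilon\big)$. These terms also sum to $O(F(k_0,h_0)/\epsilon)$.

By Lemma 4.2, the top level contributes $O(\ell/\epsilon)$ in the local version. In the jump version it contributes $O\big((F(k_0,h_0)+\ell\log(2\min\{k_0,\ell\}))/\epsilon\big)$. ∎
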